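# Adaptive Directional Metropolis-Hastings on Steep Targets: Collapse of the Scale or Loss of Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mallik and Jones (2017) tune the scale of Directional Metropolis-Hastings by a batchwise acceptance rule while the drift coefficient stays fixed. They state that the algorithm is ergodic for log-concave targets with bounded support. We show that this can fail when the drift is positive, and identify what decides convergence. We consider a class of *steep* targets, which includes the Beta(2,2) and banana densities, and adaptation steps $b^{-\gamma}$ with $0<\gamma<1$. If the rule tends on average to increase the smallest permitted scale, the algorithm is not ergodic from any starting point. If also $\gamma\le1/2$, the fraction of time spent in any compact subset of the support tends to zero at a polynomial rate. If the rule tends to decrease the smallest scale, and the target is also bounded with bounded support, the algorithm is ergodic but its scale converges to the lower limit. In an explicit log-concave example the estimate of a second moment converges almost surely to $1$, although the true value is $1/5$.

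## 1 Introduction

Markov chain Monte Carlo (MCMC) estimates expectations under a density $f$ on $\mathbb R^d$ by averaging along a simulated path. Adaptive MCMC tunes the sampler from the same path. The tuning is meant to improve efficiency while preserving convergence to $f$. We study a sampler for which these aims conflict.

Let $g(x)$ be the unit vector along $\nabla\log f(x)$. The Directional Metropolis-Hastings (DMH) algorithm of Mallik and Jones (2017), run at scale $\sigma=e^\theta$, proposes from

$$
\mathrm N_d\big(x+h\nabla\log f(x),\ e^{2\theta}\Sigma(x)\big),\qquad \Sigma(x)=tI_d+(s-1)g(x)g(x)^T. \tag{1}
$$

Their Section 5 adapts the variance multiplier and leaves the other parameters unchanged. It uses the following rule of Roberts and Rosenthal (2009), with batch size $B$, target acceptance rate $a\in(0,1)$ and bound $M>0$.

---

**Batch $b$ of adaptive DMH**

1. Make $B$ Metropolis-Hastings steps with proposal (1).
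2. Put $S_b=1$ if at least $aB$ proposals were accepted, and $S_b=-1$ otherwise.
3. Replace $\theta$ by $\theta+\delta_bS_b$, clipped to $[-M,M]$, where $\delta_b=\min(0.01,b^{-\gamma})$.

---

They take $\gamma=1/2$, and their Lemma 4 asserts ergodicity for every log-concave target with bounded support. It is natural to ask how far this can be extended to other targets and to other $\gamma\in(0,1)$.

The assertion already fails for $f(x)=\frac34(1-x^2)$ on $(-1,1)$. Take $t=s=M=1$, $a=0.234$, $\gamma=1/2$ and $0<h\le1/40$. We prove that, for every batch size and starting point,

$$
\frac1n\sum_{i=1}^nX_i^2\to1\quad\text{almost surely},\qquad\text{whereas}\quad\int x^2f(x)\,dx=\frac15 .
$$

The cause is feedback between rejection and tuning. Where the gradient is large, a Langevin proposal overshoots and is nearly always rejected (Roberts and Tweedie, 1996). The rule responds by reducing $\sigma$. The drift is not reduced, so acceptable proposals now lie further out in the Gaussian tail. A state that takes about $T$ steps to find at scale $\sigma$ takes about $T^{(\sigma/\sigma_{\min})^2}$ steps to leave at scale $\sigma_{\min}=e^{-M}$.

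Adaptive algorithms that fail to converge are well known; see Atchadé and Rosenthal (2005) and Bai et al. (2011). The closest example we know is the transient adaptive Gibbs sampler of Łatuszyński et al. (2013), which also refutes a stated ergodicity theorem. Its target and update rule are constructed together to push the chain outward. Here the rule is a standard one, and the failure occurs on familiar targets.

Known positive results need hypotheses that keep the chain stable. Roberts and Rosenthal (2007) assume containment, Atchadé (2006) truncates the drift, and Vihola (2011) treats random walk proposals. Craiu et al. (2015) bound the jumps and stop adapting outside a compact set. Laitinen and Vihola (2024) give a recent account of the theory. For adaptive DMH on bounded steep targets with bounded support, we obtain a condition that is necessary and sufficient apart from one boundary case.

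Section 2 sets up the process and defines steep targets. Section 3 gives the negative results, and Section 4 applies them to examples. Section 5 gives the converse. The longer proofs are in the appendices.

## 2 Construction of the Adaptive Chain

Let $\mathsf X=\{f>0\}$ be open, let $f$ be continuously differentiable on $\mathsf X$, and put $\pi(dx)=f(x)dx$. Compact sets are always subsets of $\mathsf X$. We fix

$$
h>0,\qquad t>0,\qquad v:=t+s-1>0,\qquad 0<\gamma<1 .
$$

Write $\ell(x)=\|\nabla\log f(x)\|$, and let $g(x)$ be a fixed unit vector where $\ell(x)=0$. The matrix $\Sigma(x)$ has eigenvalue $v$ along $g(x)$ and $t$ in the orthogonal directions. Hence the proposal density is

$$
q_\theta(x,y)=c_0e^{-d\theta}\exp\{-e^{-2\theta}D(x,y)/2\},
$$

where $c_0$ is constant, $D(x,y)=(y-\mu(x))^T\Sigma(x)^{-1}(y-\mu(x))$ and $\mu(x)=x+h\nabla\log f(x)$.

Proposals outside $\mathsf X$ are rejected. The density of accepted moves and the acceptance probability are

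$$
k_\theta(x,y)=\min\Big\{q_\theta(x,y),\frac{f(y)}{f(x)}q_\theta(y,x)\Big\},\qquad \alpha_\theta(x)=\int_{\mathsf X}k_\theta(x,y)\,dy .
$$

Call the resulting kernel $P_\theta$. Since $k_\theta>0$, it is $\pi$-irreducible, aperiodic and Harris recurrent, so it converges to $\pi$ from every point (Tierney, 1994).

The adaptive chain starts at an arbitrary fixed $(X_0,\theta_0)\in\mathsf X\times[-M,M]$. Step $n$ leads from $X_n$ to $X_{n+1}$ using $\theta_n$, and $\mathcal F_n$ is the history up to time $n$. We put $z_n=\theta_n+M$, the height above the lower limit. The algorithm is *ergodic* if $\|\mathcal L(X_n)-\pi\|_{TV}\to0$. The letters $c,C$ denote positive constants that do not depend on time or on $\theta$.

The average direction of adaptation at $\theta$ is

$$
H(\theta)=\mathbb E\,S_1\quad\text{for the }P_\theta\text{ chain started from }\pi .
$$

For $B=1$ this is twice the stationary acceptance rate minus one. Our first lemma says that adaptation has little effect over short periods.

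**Lemma 1.** *(i) Let $\Delta_{\theta,w}(x)=\int\sup_{\theta'}|k_{\theta'}(x,y)-k_\theta(x,y)|\,dy$, where $\theta'\in[-M,M]$ and $|\theta'-\theta|\le w$. Then*

$$
\int\Delta_{\theta,w}\,d\pi\le Cw,\qquad \Delta_{\theta,w}(x)\le Cw\{1+1/f(x)\}.
$$

*In particular, $H$ is Lipschitz.*

*(ii) Let $K$ be compact and $\varepsilon>0$. For every sufficiently large $m$ there is $n_0$ with the following property. If $n\ge n_0$ and $X_n\in K$, the conditional law of $(X_{n+m},\dots,X_{n+m+B})$ given $\mathcal F_n$ is within $\varepsilon$ in total variation of the law of a stationary $P_{\theta_n}$ path.*

*Proof.* See Appendix A. ∎

We call $f$ **steep** if the following holds for every $\varepsilon\in(0,1)$ and all sufficiently large $R$. There is a set $A\subset\mathsf X$ of volume at least $e^{-\varepsilon R^2}$ such that each $x\in A$ satisfies

$$
\|x\|\le\varepsilon R,\qquad f(x)\ge e^{-\varepsilon R^2},\qquad R\le\ell(x)\le(1+\varepsilon)R, \tag{2}
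$$

$$
\pi\{y:\|y\|\le R/\varepsilon,\ g(x)^Ty>\varepsilon R\}\le e^{-R^2/\varepsilon}. \tag{3}
$$

Condition (2) says that large gradients are not extremely rare. Condition (3) says that following such a gradient leads to a region of negligible mass. It is automatic when the support is bounded.

**Lemma 2.** *Let $f$ be steep, $K$ compact and $\gamma<\rho<\rho'$. There is $n_0$ such that the following holds for $n_0\le i\le n$ on $\{X_i\in K\}$. With conditional probability at least $n^{-\rho'}$ given $\mathcal F_i$, the chain leaves $K$ at step $i$ and then rejects the next $\lceil n^{\rho\exp(2z_i)}\rceil$ proposals. By the end of these rejections $z=0$.*

*Proof.* See Appendix B. ∎

## 3 Stability Properties of Adaptive DMH

The first consequence of Lemma 2 is that the chain can seldom be in the bulk of the target with a scale above the minimum.

**Theorem 3.** *Let $f$ be steep, $K$ compact and $\eta>0$. Then*

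$$
\mathbb E\,\#\{i\le n:X_i\in K,\ z_i\ge\eta\}\le n^{\max(\gamma,\,e^{-2\eta})+o(1)} .
$$

*Consequently, if the algorithm is ergodic, then $n^{-1}\sum_{i\le n}\mathbb P(z_i\ge\eta)\to0$.*

*Proof.* See Appendix C. ∎

Convergence therefore forces the scale down to its lower limit. This is impossible when the rule pushes away from that limit.

**Theorem 4.** *If $f$ is steep and $H(-M)>0$, the algorithm is not ergodic from any starting point.*

*Proof.* See Appendix C. ∎

For $\gamma\le1/2$, which includes the choice of Mallik and Jones, all of the mass is lost.

**Theorem 5.** *Let $f$ be steep and $\gamma\le1/2$. Suppose that $H>0$ on $[-M,-M+\eta]$ for some $\eta\in(0,2M)$. For every compact $K$,*

$$
\#\{i\le n:X_i\in K\}\le n^{\max(\gamma,\,e^{-2\eta})+o(1)},
$$

*both in expectation and almost surely. In particular, $n^{-1}\sum_{i\le n}\|\mathcal L(X_i)-\pi\|_{TV}\to1$.*

*Proof.* See Appendix D. ∎

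Since $H$ is continuous, a suitable $\eta$ exists whenever $H(-M)>0$.

The difficulty in Theorem 5 is to show that the scale recovers after each long run of rejections. The kernels $P_\theta$ are not geometrically ergodic, so the usual drift conditions for stochastic approximation are unavailable. We instead compare the process with the product of $\pi$ and counting measure on a grid of scales, which is almost invariant. The idea of averaging through an almost invariant measure goes back to Anosov (1960).

## 4 Examples

The sign of $H$ can be checked with the following bound.

**Lemma 6.** *Let $f$ be locally Lipschitz on $\mathbb R^d$, let $s=1$, and put $\lambda=e^\theta\sqrt t$. For every batch size,*

$$
H(\theta)\ge1-\frac{2(\lambda+2h/\lambda)}{(1-a)\sqrt{2\pi}}\int\|\nabla f(x)\|\,dx .
$$

*Proof.* See Appendix E. ∎

Consider first $f(x)=\frac34(1-x^2)$ on $(-1,1)$, the rescaled Beta(2,2) density. Here $\ell(x)=2|x|/(1-x^2)$. The positive $x$ with $R\le\ell(x)\le(1+\varepsilon)R$ form an interval of length of order $\varepsilon/R$, on which $f$ is of order $1/R$. Thus $f$ is steep.

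**Corollary 7.** *For this target let $t=s=M=1$, $a=0.234$, $\gamma=1/2$ and $0<h\le1/40$. For every batch size and starting point, the chain almost surely spends at most $n^{1/2+o(1)}$ of its first $n$ steps in any compact subinterval of $(-1,1)$. Hence $n^{-1}\sum_{i\le n}X_i^2\to1$ almost surely.*

*Proof.* We have $\int|f'|=3/2$, and $\lambda+2h/\lambda<0.62$ for $e^{-1}\le\lambda\le\sqrt2e^{-1}$. Lemma 6 gives $H>0.03$ on this range. Apply Theorem 5 with $\eta=\frac12\log2$. ∎

The target acceptance rate is attainable in this example. At $\sigma=e^{-1}$ the stationary rate exceeds $0.6$, by (9) below. At $\sigma=e$ it is at most $(2\pi e^2)^{-1/2}\iint\min\{f(x),f(y)\}\,dx\,dy<0.221$.

Next let $f(x)\propto\exp(-\|x\|^p)$ with $p>2$, and take $A=\{R\le\ell\le(1+\varepsilon)R\}$. On this shell $\|x\|=O(R^{1/(p-1)})$ and $-\log f(x)=o(R^2)$. Also $\pi(\|y\|>\varepsilon R)\le e^{-cR^p}$. So $f$ is steep.

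Finally, Mallik and Jones illustrate DMH on the banana density of Haario et al. (1999). For $\kappa>0$ it is

$$
f(x)\propto\exp\Big\{-\frac{x_1^2}{200}-\frac{w(x)^2}2-\frac12\sum_{j\ge3}x_j^2\Big\},\qquad w(x)=x_2+\kappa x_1^2-100\kappa .
$$

Define $A$ by

$$
R^{1/3}\le x_1\le2R^{1/3},\qquad R\le2\kappa x_1w(x)\le(1+\varepsilon/2)R,\qquad |x_j|\le1\quad(j\ge3).
$$

Its volume tends to infinity. On $A$ we have $\|x\|=O(R^{2/3})$, $-\log f(x)=O(R^{4/3})$ and $\nabla\log f(x)=-2\kappa x_1w(x)e_1+O(R^{2/3})$. This gives (2).

For large $R$, any $y$ in the set in (3) has $|y_1|\ge\varepsilon R/2$, and hence $w(y)\ge cR^2$. Since $w$ is standard normal under $\pi$, that set has probability at most $e^{-cR^4}$. Thus the banana density is steep.

For all these targets, and any $B$, $a$ and $M$, Lemma 6 gives $H(-M)>0$ when $s=1$ and both $t$ and $h/\sqrt t$ are small. Theorem 4 then applies, as does Theorem 5 if $\gamma\le1/2$.

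## 5 An Extension to the Ergodic Case

### 5.1 The converse for bounded support

**Theorem 8.** *Let $f$ be steep and bounded, let $\mathsf X$ be bounded, and suppose that $H(-M)<0$. Then, from every starting point, the algorithm is ergodic and $\theta_n\to-M$ almost surely.*

*Proof.* See Appendix F. ∎

For these targets, provided $H(-M)\ne0$, Theorems 4 and 8 show that **adaptive DMH is ergodic if and only if $H(-M)<0$**. When it is ergodic, its limiting scale is just the lower limit supplied by the user. Log-concavity is not needed.

### 5.2 Widening the range and removing the drift

In Corollary 7, replacing $M=1$ by a sufficiently large $M$ restores ergodicity. To see this, note that for all but finitely many $x$, either $\mu(x)\notin[-1,1]$, or $\mu(x)\in(-1,1)$ and $\mu(\mu(x))\ne x$. In both cases $\alpha_\theta(x)\to0$ as $\theta\to-\infty$. Hence $H(\theta)\to-1$, and Theorem 8 applies. The scale then converges to a value at which almost every proposal is rejected.

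The conclusion of Lemma 4 of Mallik and Jones does hold when $f$ and $\mathsf X$ are bounded and either $h=0$ or $\ell$ is bounded. In that case $D$ is bounded on $\mathsf X^2$. So $P_\theta(x,\cdot)\ge c\pi$, and $P_\theta(x,\cdot)$ is continuous in $\theta$ uniformly in $x$. These are the simultaneous uniform ergodicity and diminishing adaptation required by Theorem 1 of Roberts and Rosenthal (2007). Bounded support alone does not give them, because the drift can be unbounded near the boundary.

## 6 Concluding Remarks

On steep targets, acceptance-rate tuning of DMH with a fixed positive drift cannot both converge to the target and keep its scale away from the lower limit. This holds for every adaptation step $b^{-\gamma}$ with $0<\gamma<1$.

We have not settled ergodicity when $H(-M)=0$, treated $\gamma\ge1$, or proved the rate in Theorem 5 for $\gamma>1/2$. The results do not concern Langevin samplers whose drift is rescaled together with the variance. They are asymptotic, and make no claim about the finite regression runs reported by Mallik and Jones.

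## References

Anosov, D. V. (1960). Averaging in systems of ordinary differential equations with rapidly oscillating solutions. *Izv. Akad. Nauk SSSR Ser. Mat.* 24, 721–742.

Atchadé, Y. F. (2006). An adaptive version for the Metropolis adjusted Langevin algorithm with a truncated drift. *Methodol. Comput. Appl. Probab.* 8, 235–254.

Atchadé, Y. F. and Rosenthal, J. S. (2005). On adaptive Markov chain Monte Carlo algorithms. *Bernoulli* 11, 815–828.

Bai, Y., Roberts, G. O. and Rosenthal, J. S. (2011). On the containment condition for adaptive Markov chain Monte Carlo algorithms. *Adv. Appl. Stat.* 21, 1–54.

Craiu, R. V., Gray, L., Łatuszyński, K., Madras, N., Roberts, G. O. and Rosenthal, J. S. (2015). Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. *Ann. Appl. Probab.* 25, 3592–3623.

Haario, H., Saksman, E. and Tamminen, J. (1999). Adaptive proposal distribution for random walk Metropolis algorithm. *Comput. Statist.* 14, 375–395.

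Laitinen, P. and Vihola, M. (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

Łatuszyński, K., Roberts, G. O. and Rosenthal, J. S. (2013). Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.* 23, 66–98.

Mallik, A. and Jones, G. L. (2017). Directional Metropolis-Hastings. arXiv:1710.09759.

Meyn, S. P. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Mykland, P., Tierney, L. and Yu, B. (1995). Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.* 90, 233–241.

Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* 44, 458–475.

Roberts, G. O. and Rosenthal, J. S. (2009). Examples of adaptive MCMC. *J. Comput. Graph. Statist.* 18, 349–367.

Roberts, G. O. and Tweedie, R. L. (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2, 341–363.

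Tierney, L. (1994). Markov chains for exploring posterior distributions. *Ann. Statist.* 22, 1701–1762.

Vihola, M. (2011). On the stability and ergodicity of adaptive scaling Metropolis algorithms. *Stochastic Process. Appl.* 121, 2839–2860.

## A Proof of Lemma 1

(i) The function $|\partial_\theta q_\theta|=q_\theta|e^{-2\theta}D-d|$ is bounded and has bounded integral in $y$. Let $r(x,y)$ be its integral over the allowed range of $\theta'$. Then $r\le Cw$ and $\int r(x,y)dy\le Cw$. The supremum defining $\Delta_{\theta,w}$ is at most $r(x,y)+f(y)r(y,x)/f(x)$, which gives both bounds.

Steps of $P_\theta$ and $P_{\theta'}$ from $x$ can be coupled to agree except with probability $\Delta_{\theta,w}(x)$. Acceptance is almost surely the same as a change of state. Coupling $B$ steps from $\pi$ therefore shows that $H$ is Lipschitz.

(ii) For $x\in K$ we have $k_\theta(x,y)\le Cf(y)$ and $\alpha_\theta(x)\ge c$. Decomposing at the first accepted move shows that $P_\theta^m(x,\cdot)$ is an atom at $x$ of mass at most $(1-c)^m$, plus a measure bounded by $C\pi$. Therefore

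$$
\|P_\theta^{2m}(x,\cdot)-\pi\|_{TV}\le(1-c)^m+C\psi_m(\theta),\qquad \psi_m(\theta)=\int\|P_\theta^m(y,\cdot)-\pi\|_{TV}\,\pi(dy).
$$

The functions $\psi_m$ decrease to zero and are continuous by (i). By Dini's theorem they converge uniformly on $[-M,M]$. So $P_\theta^m(x,\cdot)\to\pi$ uniformly in $x\in K$ and $\theta$.

For fixed $m$, the adaptive parameter moves by at most $w=O(n^{-\gamma})$ during the $m+B$ steps after time $n$. Couple these steps with the $P_{\theta_n}$ chain from $X_n$. The failure probability is at most

$$
(m+B)\Big\{\Delta_{\theta_n,w}(X_n)+C\int\Delta_{\theta_n,w}\,d\pi\Big\}=O(n^{-\gamma}).\qquad∎
$$

## B Proof of Lemma 2

Take $\varepsilon$ small and $R$ large, and let $A$ be the set in the definition of steepness. It is disjoint from $K$, since $\ell$ is bounded on $K$. Put $I(\theta)=h^2R^2e^{-2\theta}/(2v)$. We claim that, with $C$ independent of $\varepsilon$,

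$$
P_\theta(y,A)\ge e^{-(1+C\varepsilon)I(\theta)}\quad(y\in K),\qquad \alpha_\theta(x)\le e^{-(1-C\varepsilon)I(\theta)}\quad(x\in A). \tag{4}
$$

For $y\in K$ and $x\in A$, condition (2) gives

$$
D(y,x)\le C\varepsilon^2R^2,\qquad D(x,y)\le(h^2/v+C\varepsilon)R^2,\qquad f(x)/f(y)\ge ce^{-\varepsilon R^2}.
$$

Substitute these into $k_\theta(y,x)$ and integrate over $A$ to get the first bound.

For the second, let $Y$ be a proposal from $x\in A$. Use $k_\theta(x,y)\le Cf(y)/f(x)$ on the set in (3), and $k_\theta\le q_\theta$ elsewhere. This gives

$$
\alpha_\theta(x)\le\mathbb P\{g(x)^TY\le\varepsilon R\}+\mathbb P\{\|Y\|>R/\varepsilon\}+Ce^{(\varepsilon-1/\varepsilon)R^2}.
$$

The variable $g(x)^TY$ is normal with mean at least $(h-\varepsilon)R$ and variance $ve^{2\theta}$. So the first term is at most $\exp\{-(h-2\varepsilon)^2R^2e^{-2\theta}/(2v)\}$. Since $\|\mu(x)\|\le(1+2h)R$, the second term is at most $Ce^{-cR^2/\varepsilon^2}$. For small $\varepsilon$, this proves (4).

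Now put $\bar\rho=(\rho+\rho')/2$ and choose $R$ so that $I(\theta_i)=\bar\rho\log n$. The chain enters $A$ at step $i$ with conditional probability at least $n^{-(1+C\varepsilon)\bar\rho}$.

Suppose that it then rejects every proposal. The parameter can rise only at the end of the current batch, and by at most $\varepsilon$ if $n_0$ is large. Every later batch lowers it, so it reaches $-M$ within $Cn^\gamma$ steps and stays there. Also $I(-M)=\bar\rho e^{2z_i}\log n$. By (4), the acceptance probabilities along the required run of rejections sum to at most

$$
Cn^{\gamma-(1-C\varepsilon)e^{-2\varepsilon}\bar\rho}+2n^{\{\rho-(1-C\varepsilon)\bar\rho\}\exp(2z_i)} .
$$

Choose $\varepsilon$ so that both exponents are negative and $(1+C\varepsilon)\bar\rho<\rho'$. For large $n$ the run then occurs with probability at least $1/2$, which gives the stated bound. Its length exceeds $Cn^\gamma$, so it ends with $z=0$. ∎

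## C Proofs of Theorems 3 and 4

**Theorem 3.** Take $\max(\gamma,e^{-2\eta})<\rho<\rho'$. Suppose that $n_0\le i\le n$, $X_i\in K$ and $z_i\ge\eta$. By Lemma 2, with conditional probability at least $n^{-\rho'}$, time $i$ is the last visit to $K$ in $[0,n]$. These events are disjoint for different $i$. Hence

$$
\sum_{i=n_0}^n\mathbb P(X_i\in K,\ z_i\ge\eta)\le n^{\rho'} .
$$

This proves the bound. If the algorithm is ergodic, then $\mathbb P(X_i\notin K)\to\pi(K^c)$, which can be made arbitrarily small. The second assertion follows. ∎

**Theorem 4.** Put $T_b=(z_{bB}-z_{(b-1)B})/\delta_b\in[-1,1]$. We have $T_b\ge S_b$ unless the update is clipped at $M$, and $T_b\le S_b$ unless it is clipped at $-M$. Since $z$ is bounded and $1/\delta_b$ is nondecreasing, summation by parts gives

$$
\Big|\sum_{b\le n}T_b\Big|\le4M/\delta_n=o(n). \tag{5}
$$

Suppose that the algorithm is ergodic, and let $0<\varepsilon<H(-M)/5$. Choose $K$ with $\pi(K^c)\le\varepsilon$. Choose $\eta<M$ so that $H\ge H(-M)-\varepsilon$ on $[-M,-M+\eta]$, and take $m$ from Lemma 1(ii).

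For $j=(b-1)B-m$, let $E_b=\{X_j\in K,\ z_j<\eta\}$. For large $b$, on $E_b$ we have $T_b\ge S_b$ and $\mathbb E(S_b\mid\mathcal F_j)\ge H(-M)-3\varepsilon$. Thus

$$
\mathbb ET_b\ge H(-M)-3\varepsilon-2\mathbb P(E_b^c).
$$

By ergodicity and Theorem 3, the averages of $\mathbb P(E_b^c)$ have upper limit at most $\varepsilon$. The averages of $\mathbb ET_b$ therefore have a positive lower limit, contradicting (5). ∎

## D Proof of Theorem 5

Let $H_0>0$ be the minimum of $H$ on $[-M,-M+\eta]$. Enlarge $K$ so that $\pi(K^c)\le H_0/4$. We first show that a visit to $K$ produces many visits at a larger scale.

**Lemma 9.** *There are $\zeta,c>0$ and $n_0$ such that, for $i\ge n_0$ on $\{X_i\in K,\ z_i\le\eta\}$,*

$$
\mathbb E\big[\#\{j\in(i,i+i^\gamma]:X_j\in K,\ z_j\ge z_i+\zeta\}\mid\mathcal F_i\big]\ge c\,i^\gamma .
$$

*Proof.* Condition on $\mathcal F_i$. By Lemma 1(ii), fix $m$ so that the state at the first batch boundary $i'\ge i+m$ has law within $H_0/8$ of $\pi$. The constants $C$ below may depend on $m$. They do not depend on $\zeta$, which is chosen last.

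Let $b$ be the batch containing step $i$. Put $\delta=\delta_b$, $J=4\lceil\zeta/\delta\rceil$ and $\phi_j=\theta_i+j\delta$ for $0\le j\le J$. These values lie in $[-M,M]$ when $\zeta$ is small and $i$ is large.

*An auxiliary chain.* Start at level $0$ with state drawn from $\pi$. At level $j$, run a batch of $P_{\phi_j}$ and move one level up or down according to its sign. Stop on arrival at level $J$ or at a level below $1$.

For a $P_{\phi_j}$ batch started from $\pi$, define

$$
u_j(\cdot)=\mathbb P(X_B\in\cdot,\ S_1=1),\qquad l_j(\cdot)=\mathbb P(X_B\in\cdot,\ S_1=-1).
$$

Then $u_j+l_j=\pi$. By Lemma 1(i), each of these measures changes by at most $C\delta$ in total variation between adjacent levels.

On arrival in state $y$ at a level $1\le j<J$, keep the chain with probability

$$
\min\Big\{1,\frac{d\pi}{d(u_{j-1}+l_{j+1})}(y)\Big\},
$$

and otherwise discard it. Let $G_j(A)$ be the expected number of batches that the surviving chain starts at level $j$ from a state in $A$. We claim that

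$$
G_j\le\pi\qquad(0\le j<J). \tag{6}
$$

Clearly $G_0=\pi$. Suppose (6) holds when only the first $r$ batches are counted. Then the arrivals at level $j\ge1$ produced by those batches are dominated by $u_{j-1}+l_{j+1}$. The arrivals that are kept are dominated by $\pi$. Induction on $r$ proves (6).

It follows that the probability of being discarded at level $j$ is at most the mass of $(u_{j-1}+l_{j+1}-\pi)^+$, which is at most $C\delta$. The probability of stopping below level $1$ is at most

$$
l_0(\mathsf X)+l_1(\mathsf X)\le1-H_0+C\delta .
$$

The expected lifetime is at most $J$ batches, again by (6). So the chain reaches level $J$ within $8J/H_0$ batches with probability at least $7H_0/8-CJ\delta$.

*Coupling with the adaptive chain.* Start the coupling at $i'$. The initial states agree except with probability $H_0/8$. Take $\zeta$ small enough that the period from $i$ to the end of these $8J/H_0$ batches has fewer than $\min(i^\gamma,1/\delta)$ steps.

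While the two paths agree, their parameters differ by at most

$$
(m+B)\delta+\sum_{r\le1/\delta}|\delta_{b+r}-\delta_b|\le(m+B)\delta+\frac{1}{b\delta}\le C\delta .
$$

The last inequality uses $\gamma\le1/2$. Clipping cannot increase this difference, because the $\phi_j$ lie in $[-M,M]$. By (6), invariance of $\pi$ within a batch, and Lemma 1(i), the coupling subsequently fails with probability at most

$$
B\sum_{j<J}\int\Delta_{\phi_j,C\delta}\,d\pi\le CJ\delta .
$$

Since $J\delta\le5\zeta$ for large $i$, we can fix $\zeta$ so that the chains reach level $J$ together, before time $i+i^\gamma$, with probability at least $H_0/2$.

On this event all of the levels $J/2,\dots,J-1$ are visited. At those visits the adaptive chain has $z\ge z_i+2\zeta-C\delta\ge z_i+\zeta$. By (6), the expected number of visits to these levels with state outside $K$ is at most $(J/2)H_0/4$. The expected count in the lemma is therefore at least $JH_0/8\ge c\,i^\gamma$. ∎

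Put $V(n,u)=\mathbb E\,\#\{i\le n:X_i\in K,\ z_i\ge u\}$. Multiply the inequality of Lemma 9 by $i^{-\gamma}\mathbf 1\{X_i\in K,\ u\le z_i\le\eta\}$, take expectations, and sum over $n_0\le i\le n$. Each time $j\le2n$ receives total weight at most $j^\gamma(j/2)^{-\gamma}\le2$. Hence

$$
V(n,u)\le n_0+V(n,\eta)+CV(2n,u+\zeta)\qquad(0\le u\le\eta).
$$

Iterating $\lceil\eta/\zeta\rceil$ times gives $V(n,0)\le C+CV(Cn,\eta)$. Theorem 3 now yields the bound in expectation.

Markov's inequality and Borel–Cantelli along $n=2^r$ give the almost sure bound. Finally, $\|\mathcal L(X_i)-\pi\|_{TV}\ge\pi(K)-\mathbb P(X_i\in K)$, and $\pi(K)$ can be arbitrarily close to $1$. ∎

## E Proof of Lemma 6

Let $\bar\alpha=\int\alpha_\theta\,d\pi$, and let $\varphi$ be the $\mathrm N_d(0,\lambda^2I_d)$ density. With the proposal defined arbitrarily outside $\mathsf X$, the triangle inequality gives

$$
1-\bar\alpha=\frac12\iint|f(x)q_\theta(x,y)-f(y)q_\theta(y,x)|\,dx\,dy\le A_1+A_2, \tag{7}
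$$

where

$$
A_1=\iint f(x)|q_\theta(x,y)-\varphi(y-x)|\,dx\,dy,\qquad A_2=\frac12\iint|f(x)-f(y)|\varphi(y-x)\,dx\,dy. \tag{8}
$$

Two normal densities with covariance $\lambda^2I_d$ and means a distance $r$ apart have $L^1$ distance at most $2r/(\lambda\sqrt{2\pi})$. This bounds $A_1$, with $r=h\ell(x)$. Integrating $\nabla f$ along the segment from $x$ to $y$ bounds $A_2$ by $\lambda(2\pi)^{-1/2}\int\|\nabla f\|$. Thus

$$
1-\bar\alpha\le\frac{\lambda+2h/\lambda}{\sqrt{2\pi}}\int\|\nabla f(x)\|\,dx . \tag{9}
$$

Markov's inequality for the fraction of rejections in a batch gives $\mathbb P(S_1=-1)\le(1-\bar\alpha)/(1-a)$. The lemma follows. ∎

## F Proof of Theorem 8

We show that the chain regenerates after few accepted moves and that $z$ returns quickly to zero. This allows a comparison with the *frozen* chain $P_{-M}$. Put $\varepsilon=\min(\gamma,1-\gamma)/14$, and fix a closed ball $K_0\subset\mathsf X$.

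**Preliminary bounds.** Since $\mathsf X$ is bounded, for $x,y\in\mathsf X$ we have

$$
\alpha_\theta(x)\le1-c,\qquad q_\theta(x,y)\le Ce^{-c\ell(x)^2},\qquad D(x,y)\le C\{1+\ell(x)^2\}. \tag{10}
$$

For $y\in K_0$, boundedness of $f$ gives $f(y)q_\theta(y,x)/f(x)\ge c$, and so $k_\theta(x,y)\ge cq_\theta(x,y)$. As $y$ ranges over $\mathsf X$, the quantity $D(x,y)$ varies by at most $C\{1+\ell(x)\}$. Therefore

$$
\int_{K_0}k_\theta(x,y)\,dy\ge e^{-C\{1+\ell(x)\}}\alpha_\theta(x). \tag{11}
$$

**Regeneration.** We use the retrospective splitting of Mykland et al. (1995). Let $\nu$ be the density of $\pi(\cdot\mid K_0)$. Choose $\beta>0$ with $k_\theta(x,y)\ge2\beta\nu(y)$ for all $x,y\in K_0$ and all $\theta$.

When the last step of a batch moves from $x\in K_0$ to $y\in K_0$, declare a regeneration with probability $\beta\nu(y)/k_\theta(x,y)$. Given a regeneration and the earlier history, the new state has density $\nu$. By (10), a chain in $K_0$ regenerates within $B$ steps with probability at least $c$.

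Give the frozen chain the same batches and splitting. It regenerates almost surely from every start, and its tours between regenerations are independent and identically distributed. Let $\tau$ be the number of batches in a tour and $\xi$ the sum of their signs. Kac's formula (Meyn and Tweedie, 2009, Chapter 10) says that $\mathbb E\tau<\infty$ and that the occupation measure of batch starts in a tour is $(\mathbb E\tau)\pi$. Hence

$$
\mathbb E\xi=H(-M)\mathbb E\tau<0,\qquad \mathbb E_\nu\sum_{j<B\tau}\mathbf 1\{X_j\notin K\}=B\,\pi(K^c)\,\mathbb E\tau . \tag{12}
$$

**Step 1: two pathwise bounds.** Almost surely, for all large $i$:

(a) at most $i^\varepsilon$ moves have been accepted between the last regeneration (or time $0$) and time $i$;

(b) $\ell(X_i)\le i^\varepsilon$.

For (a), choose $C_1$ large. By (10), the probability that one of the first $n$ steps accepts a move from a state with $\ell>C_1\sqrt{\log n}$ is at most $n^{-2}$ for large $n$. By (11), an accepted move from any other state is followed by a regeneration within $B$ steps with conditional probability at least $p_n=e^{-C\sqrt{\log n}}$.

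Use every $(B+1)$th accepted move as a trial, and sum over the possible starting times of the run. The probability that (a) fails at $n$ is at most

$$
n^{-2}+n(1-p_n)^{\lfloor n^\varepsilon/(B+1)\rfloor},
$$

which is summable.

For (b), note that $k_\theta(x,y)\le Cf(y)/f(x)$ and that $\mathsf X$ has finite volume. Thus $\mathbb P\{f(X_{i+1})<i^{-2}f(X_i)\}\le Ci^{-2}$. Together with (a), this shows that eventually $f(X_i)\ge\exp(-3i^\varepsilon\log i)$.

By (10), the conditional probability of accepting a move into $\{\ell>i^\varepsilon\}$ at step $i$ is at most $Ce^{-ci^{2\varepsilon}}/f(X_i)$. This is almost surely summable. The conditional Borel–Cantelli lemma gives (b).

**Step 2: comparison with the frozen chain.** For $z=\theta+M$, the formula for $q_\theta$ and (10) give

$$
e^{-dz}\le\frac{k_\theta(x,y)}{k_{-M}(x,y)}\le\exp\big[Cz\{1+\ell(x)^2+\ell(y)^2\}\big].
$$

The lower bound and (10) imply that $(1-\alpha_\theta(x))/(1-\alpha_{-M}(x))\le1+Cz$. Regenerating moves have the same density for both chains. For a non-regenerating move at a splitting step, subtracting $\beta\nu\le k_{-M}/2$ at most squares the upper bound.

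Consequently, on paths satisfying (b), the likelihood ratio of the adaptive chain to the frozen chain over a finite stretch of steps is at most

$$
\exp\Big\{C\sum_i z_i\,i^{2\varepsilon}\Big\}. \tag{13}
$$

In particular, the adaptive probability of an event restricted to paths where (b) holds and (13) is at most $2$ is at most twice its frozen probability.

**Step 3: $z$ vanishes infinitely often.** Suppose that $z_i>0$ eventually. Then eventually $S_b\ge T_b$. By (5), at least a third of the batches in the time interval $[N,2N]$ have sign $1$ for large $N$. Each contains an accepted move. By (a), there are at least $cN^{1-\varepsilon}$ regenerations, and hence that many visits to $K_0$, in $[N,2N]$.

On the other hand, let $N^*$ be the first time at or after $N$ at which $z=0$. Choose $\gamma<\rho<\rho'<1-\varepsilon$. By Lemma 2, each visit to $K_0$ in $[N,2N]$ before $N^*$ is, with conditional probability at least $(2N)^{-\rho'}$, the last visit before $N^*$. The expected number of such visits is therefore at most $(2N)^{\rho'}$. Markov's inequality shows that the supposed event has probability zero.

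**Step 4: $z$ returns quickly to zero.** Let $n$ be a large batch boundary, and put

$$
m=\lfloor n^{5\varepsilon}\rfloor,\qquad r=\lfloor n^{3\varepsilon}\rfloor,\qquad L=3n^\varepsilon .
$$

Consider the event that $z_n=0$, that $z>0$ after each of the next $m$ batches, and that (a) and (b) hold throughout this window. On this event $z\le Cmn^{-\gamma}$ in the window. The exponent in (13) is thus $O(n^{12\varepsilon-\gamma})=o(1)$.

No clipping occurs, so all partial sums of $\delta_bS_b$ in the window are positive. The relative variation of $\delta_b$ there is $O(m/n)$, and $m^2/n\to0$. The integer partial sums of $S_b$ are therefore nonnegative.

Regenerations divide the window into pieces, each with at most $L$ positive signs by (a). If there were fewer than $r$ complete tours, the total of the signs would be at most $2(r+1)L-m<0$. So there are at least $r$ complete tours. Their sign totals satisfy $\xi_j\le L$ and $\xi_1+\dots+\xi_r\ge-L$. The last inequality remains true after clipping each $\xi_j$ to $[-L,L]$.

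For the frozen chain these clipped variables are independent. By (12), their mean is at most $-c$ for large $n$. Hoeffding's inequality and Step 2 bound the probability of our event by

$$
2e^{-cr/L^2}\le2e^{-c'n^\varepsilon}.
$$

This is summable. Together with Steps 1 and 3, it shows that almost surely, for all large $i$:

(c) $z$ vanishes somewhere in $[i-Bi^{5\varepsilon},i]$.

In particular $z_i\le Ci^{5\varepsilon-\gamma}$ eventually, so $\theta_i\to-M$.

**Step 5: ergodicity.** Let $\Omega_N$ be the event that (a), (b) and (c) hold for all $i\ge N$. Then $\mathbb P(\Omega_N)\to1$.

On $\Omega_N$, consider a stretch after time $N$ with no regeneration. By (c), each time $i$ with $z_i>0$ comes at most $Bi^{5\varepsilon}$ steps after a batch of sign $1$. By (a), the stretch therefore contains at most $CN_1^{6\varepsilon}$ such times in any interval $[N_1,2N_1]$ with $N_1\ge N$. The exponent in (13) for the whole stretch is at most

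$$
C\sum_{j\ge0}(2^jN)^{13\varepsilon-\gamma},
$$

which is less than $\log2$ for large $N$.

Decompose according to the last regeneration in $(N,n]$, and apply Step 2. Writing $\mathbb P^*$ for frozen probabilities, we obtain

$$
\mathbb P(X_n\notin K,\ \Omega_N)\le2\,\mathbb E\,\mathbb P^*_{X_N}\{\text{no regeneration in }(N,n]\}+2\sum_{j\ge0}\mathbb P^*_\nu(B\tau>j,\ X_j\notin K).
$$

The first term tends to zero as $n\to\infty$. By (12), the second is $2B\pi(K^c)\mathbb E\tau$. Letting $n$ and then $N$ tend to infinity gives

$$
\limsup_{n\to\infty}\mathbb P(X_n\notin K)\le2B\,\pi(K^c)\,\mathbb E\tau .
$$

The right side is arbitrarily small for a suitable compact $K$. Lemma 1(ii) then gives $\|\mathcal L(X_n)-\pi\|_{TV}\to0$. ∎
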